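# How Much Voltage Ripple Do Three-Level EV Chargers Force? Sharp Bounds for Linearized Feeders of Any Size

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Controllers that use electric vehicles (EVs) for voltage regulation compute continuous powers, but a charger may only be able to charge, idle or discharge. We ask how closely such chargers can reproduce the voltages of a given plan while delivering exactly the planned energies. We assume a lossless linearized network, equal charging and discharging ratings, and energies that are whole numbers of full-power slots. The error is measured in units of the largest voltage step caused by one charger.

The worst case over all networks and fleets is exactly $(T-1)/2$ for a horizon of $T$ slots. If plans leave a small fraction $\varepsilon$ of each rating unused and stays last at most $D$ slots, it is $\Theta(\min\{D,1/\varepsilon\})$. It falls to $\Theta(\min\{T,\varepsilon^{-1/2}\})$ when all vehicles share one stay of $T$ slots. It falls further to $\Theta(\log\min\{T,1/\varepsilon\})$ when, in addition, the plan only charges while the chargers may discharge. The upper bounds also hold on meshed resistive networks. The lower bounds use very large radial feeders with widely different ratings.

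## 2 Introduction

Vehicle-to-grid equipment lets parked EVs support the voltage of a distribution feeder. Rahman and Qu [1] develop a continuous-time ADMM controller for this purpose, with a desired state of charge (SOC) at each departure. Their model describes a charger in two ways. After their equation (19), its power takes one of three values. In their equation (20) and in the algorithm, it ranges over an interval. This paper asks what is lost in going from the second description back to the first. The difficulty is that a rounding error spreads to other buses through the network, and must also be repaid in another slot by the same vehicle.

Discrete charging rates are handled in [2] by rounding and then reclaiming unused capacity, and in [3] by a randomized algorithm for aggregate load. The closest mathematical work concerns errors that are added one after another. The carpool problem [4, 5, 6] and the variable-processor cup game [7, 8] have worst-case error linear in the dimension, and the classical cup game has logarithmic error [9]. These results extend to path sums in a tree, because each node can be rounded after its ancestors. Feeder voltages have no such order, since every vehicle also affects buses upstream and on other branches. Independence of network size is not automatic either. For path sums of general unit vectors, the error must grow with the graph [10].

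We replace the order by a maximum principle. This extends the linear bound of the sequential games to every resistive network. We then find the sharp effect of derating the plan in three settings. To our knowledge these network bounds are new, and the square-root law is new even for the sequential game.

Section 3 reviews that game. Section 4 states the network problem and the main theorems. Section 5 applies them to the model of [1], and Section 6 concludes. The proofs are in the Appendix.

## 3 Sequential Rounding: An Overview

Time is divided into slots $1,\dots,T$. A *stay* is an interval of slots. A *plan* is a vector $x\in[-1,1]^T$ that vanishes outside its stay and has an integer sum. A *realization* of $x$ is a vector $\hat x\in\{-1,0,1\}^T$ that vanishes outside the stay and has the same sum.

In the *rounding game*, a state $s\in\mathbb R^T$ starts at zero. In each round a planner offers a stay and a plan. A responder chooses a realization, and $\hat x-x$ is added to $s$. The planner wants to make $\|s\|_\infty$ large. With two levels and a common stay, this is the variable-processor cup game with negative fills allowed.

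Write $s_{(1)}\ge\dots\ge s_{(T)}$ for the sorted entries of $s$, and put $\Phi_k(s)=s_{(1)}+\dots+s_{(k)}$. These sums are the standard tool for such games.

Our planner strategies adapt the splitting, amplification and shrinking-set strategies of that literature [5, 7, 8, 9]. The potential in the proof of Theorem 3 was suggested by the analysis of time against backlog in [8]. Testing a vector maximum principle along supporting directions goes back to Weinberger [11], and the level-set iteration to De Giorgi [12].

## 4 Rounding in a Networked Multi-Agent System

### 4.1 Network and Vehicles

Consider a finite connected graph with positive edge weights $w_{ik}$, in which bus 1 is the substation. Let $Z$ be the inverse of its Laplacian after deleting row and column 1.

Vehicle $n$ has a bus $b(n)\ne1$, a rating $\bar p_n>0$, a stay and a plan $x_n$. Choose a realization $\hat x_n$ for every vehicle and put $e_n=\hat x_n-x_n$. The power error and the additional voltage drop at bus $i$ are

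$$\pi_i(t)=\sum_{n:\,b(n)=i}\bar p_ne_n(t),\qquad u_i(t)=\sum_k Z_{ik}\pi_k(t).$$

Equivalently, $u_1=0$ and

$$\sum_k w_{ik}(u_i-u_k)=\pi_i\qquad(i\ne1).\tag{1}$$

Every vector $u_i\in\mathbb R^T$ has sum zero.

The largest voltage step of one charger is $\Delta=\max_n Z_{b(n)b(n)}\bar p_n$. The *ripple* of a realization is $\max_{i,t}|u_i(t)|/\Delta$. The *worst-case ripple* of a class of plans is the supremum, over networks and fleets with plans in that class, of the least achievable ripple. We normalize $\Delta=1$.

### 4.2 An Autonomous Exchange Rule

In an *exchange*, one vehicle lowers its level by one in a slot $t$ of its stay and raises it by one in another slot $t'$ of its stay. For vehicle $n$ at bus $i$, this changes

$$W=\sum_t\pi(t)^{\mathsf T}Z\pi(t)$$

by

$$2\bar p_n\big[u_i(t')-u_i(t)+Z_{ii}\bar p_n\big].\tag{2}$$

A vehicle can therefore recognize an improving exchange from the deviations at its own bus.

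Let vehicles make improving exchanges one at a time, within a given family of realizations. The family is finite, so the process stops. We call the outcome *stable* in that family. By (2), every exchange that is still allowed satisfies

$$u_i(t)-u_i(t')\le1.\tag{3}$$

Call a realization *faithful* if $|e_n(t)|<1$ and $|\sum_{\tau\le t}e_n(\tau)|<1$ for all $n$ and $t$. It keeps each SOC within one full-power slot of the plan, and it discharges only when the plan does.

In the following theorems, the upper bounds hold on every network. The lower bounds already hold on radial feeders.

**Theorem 1:** *For a horizon of $T\ge2$ slots, the worst-case ripple is exactly $(T-1)/2$. The upper bound is met by a faithful realization. The lower bound holds against all realizations, even with a common stay.*

Next we derate the plans, while realizations may still use the full rating.

**Theorem 2:** *Let $D\ge2$ and $0<\varepsilon\le1/4$. For arbitrary horizons, stays of at most $D$ slots, and plans with $|x_n(t)|\le1-\varepsilon$, the worst-case ripple lies between*

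$$\tfrac18\big(\min\{D,\lfloor 1/(2\varepsilon)\rfloor\}-1\big)\quad\text{and}\quad\min\{2D,\,14/\varepsilon\}.$$

*The upper bound can be met with every SOC within two full-power slots of the plan. The lower bound holds even for nonnegative plans with a common arrival time.*

Different departure times are essential to this lower bound.

**Theorem 3:** *Let $T\ge2$ and $0<\varepsilon\le1/16$. Suppose all vehicles stay for the same $T$ slots and $|x_n(t)|\le1-\varepsilon$. The worst-case ripple lies between*

$$\tfrac1{16}\min\{T-1,\lfloor 1/(4\sqrt\varepsilon)\rfloor\}\quad\text{and}\quad\min\{(T-1)/2,\;2^{11}/\sqrt\varepsilon\}.$$

The discharge level is useful even when the plan never asks for it.

**Theorem 4:** *Let $T\ge4$, $0\le\varepsilon\le1/4$ and $L=\min\{T,1/\varepsilon\}$, with $1/0=\infty$. Suppose all vehicles stay for the same $T$ slots and $0\le x_n(t)\le1-\varepsilon$. The worst-case ripple lies between*

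$$\tfrac14\lfloor\log_4L\rfloor\quad\text{and}\quad6+4\ln L.$$

*If realizations are restricted to the levels $\{0,1\}$, it is instead exactly $(T-1)/2$ for $\varepsilon=0$, and at least the lower bound of Theorem 3 for $0<\varepsilon\le1/16$.*

The displayed upper bounds in Theorems 3 and 4 hold for every realization that is stable among all three-level realizations. These two bounds preserve the final SOC, but make no claim about the SOC during the stay.

## 5 Application to the Distribution Grid

### 5.1 Branch Flow Model

Linearize the branch flow equations (15)–(18) of [1] at zero flow, so that the loss terms vanish. Keep base loads and reactive powers as planned. The additional drop in squared voltage then satisfies (1), with $w_{ik}=1/(2R_{ik})$ for a line of resistance $R_{ik}$. Thus $Z_{ik}$ is twice the resistance shared by the paths from the substation to $i$ and to $k$.

The SOC equation (21) of [1] uses one efficiency for both directions, so a realization reaches exactly the planned final SOC. The integer-sum assumption is necessary for this to be possible.

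### 5.2 Charger Ratings

On a radial feeder, large ripple requires many kinds of charger.

**Proposition 1:** *Over radial feeders with at most $K$ distinct ratings and arbitrary horizons, the worst-case ripple lies between $K/4$ and $K$.*

The upper bound here is a direct use of classical total unimodularity.

### 5.3 Real-Time Operation at One Bus

Exchanging the roles of slots and vehicles gives a result that needs neither a large feeder nor advance knowledge of the plan.

Suppose $E\ge2$ identical vehicles remain connected at one bus. In each slot, the controller announces set-points in $[-1+\varepsilon,1-\varepsilon]$ with an integer sum. The aggregator must immediately choose levels with the same sum, so there is no voltage error. SOC errors start at zero and are measured in full-power slots.

**Corollary 1:** *Let $0<\varepsilon\le1/16$. Minimizing the sum of squared SOC errors in each slot keeps every error at most $\min\{(E-1)/2,\,2^{11}/\sqrt\varepsilon\}$ in magnitude, for all time. Every deterministic real-time rule can be forced to an error of magnitude at least $q/16$ within $q^3$ slots, where $q=\min\{E-1,\lfloor1/(4\sqrt\varepsilon)\rfloor\}$.*

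## 6 Conclusion

In the lossless linearized model, three-level chargers can follow a continuous plan with a ripple bounded independently of the numbers of buses and vehicles. Derating also removes the dependence on the length of the stays. The resulting cost is $1/\varepsilon$ in general, $\varepsilon^{-1/2}$ for a common stay, and $\log(1/\varepsilon)$ for a common stay with a charge-only plan.

The lower bounds describe extreme feeders, and the constants outside Theorem 1 are not optimized. We have not bounded the number of exchanges by a polynomial, or treated the nonlinear power flow.

## A Appendix

### A.1 Three Lemmas

**Lemma 1:** *Let $g\in\mathbb R^T$ satisfy $\max_i\langle g,u_i\rangle>0$. Then the maximum is attained at a bus that hosts a vehicle $n$ with $\langle g,e_n\rangle>0$.*

*Proof.* The substation is not a maximizer. By connectivity, some maximizer $i$ has a neighbor that is not one. The inner product of (1) with $g$ then gives $\langle g,\pi_i\rangle>0$. ∎

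**Lemma 2:** *Suppose the planner can force $\|s\|_\infty\ge d>0$ in finitely many rounds, using plans from a given class. Then the worst-case ripple of that class on radial feeders is at least $d$. If $K$ rounds suffice, then $K$ ratings suffice.*

*Proof.* Each round has finitely many responses, so the tree of the strategy is finite by König's lemma. Create a bus for each position in which the planner moves, and place there a vehicle with the offered plan. Connect the buses as in the strategy tree, and attach the first to the substation.

Fix $Q>1$. Choose resistances so that $Z_{ii}=Q^m$ at depth $m\ge1$, and give the vehicles at that depth rating $Q^{-m}$. Then $\Delta=1$.

A realization specifies a response at every bus. Follow these responses from the top to the bus $\ell$ at which the game ends. Every vehicle on this path contributes exactly $e_n$ to $u_\ell$, and these contributions sum to the final state of the game.

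Any other vehicle, at depth $m$ say, shares its path with $\ell$ only down to depth at most $m-1$. It contributes at most $2/Q$ in magnitude per slot. With $N$ vehicles, the ripple is therefore at least $d-2N/Q$. Let $Q\to\infty$. ∎

The same proof applies when responses and realizations are restricted to $\{0,1\}$.

**Lemma 3:** *Let all vehicles stay for the same $T$ slots, with plans in $[-1+\beta,1-\varepsilon]^T$, where $\beta,\varepsilon\in[0,1]$. Let the realization be stable among all realizations.*

*(a) For each vehicle $n$ at bus $i$ with $e_n\ne0$, the vector $u_i$ has an entry $h$ such that*

$$u_i(t)<h\Rightarrow e_n(t)\ge\varepsilon,\qquad u_i(t)>h+1\Rightarrow e_n(t)\le-\beta.$$

*(b) If $U=\max_{i,t}u_i(t)>0$, some bus has at least $\varepsilon T/3$ slots with $u_i(t)\ge U-1$.*

*Proof.* (a) Some error is negative, so some slot has $\hat x_n(t)<1$. Let $h$ be the least value of $u_i$ on such slots. Slots below $h$ have level $1$. By (3), slots above $h+1$ have level $-1$.

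(b) Apply Lemma 1 to the indicator of a slot $t$ in which $U$ is attained. It gives a vehicle with $u_i(t)=U$ and $e_n(t)>0$, so its threshold satisfies $h\ge U-1$. Suppose $k$ slots have $u_i\ge h$. The errors sum to zero and are at least $-2$, so $\varepsilon(T-k)\le2k$. Hence $k\ge\varepsilon T/3$. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Faithful realizations exist: round every partial sum of the plan down and take differences.

We first show an exchange property. Suppose $\sum_{t\in A}e_n(t)>0$ for a set $A$ of slots. Regard $e_n(t)$ as the supply at node $t$ of a path, and the partial sums of $e_n$ as the flows on its edges. Decompose this flow into directed paths from positive to negative supplies. Since $A$ has positive net supply, one such path starts at some $t\in A$ and ends at some $t'\notin A$.

Lower the level at $t$ and raise it at $t'$. This changes only the two end errors and the partial sums along that path. Each of these is nonzero, lies in $(-1,1)$, and moves by one toward the opposite sign. The realization therefore stays faithful.

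The exchange property also holds in the family of all realizations: take any $t\in A$ with positive error and any $t'\notin A$ with negative error.

Take a realization that is stable in either family, and put $M_k=\max_i\Phi_k(u_i)\ge0$. Then $M_0=M_T=0$. If $M_k>0$, apply Lemma 1 to the indicator of a $k$-set $A$ attaining it. At the resulting bus, $A$ indexes $k$ largest entries of $u_i$. The exchange property and (3) show that the $k$th and $(k+1)$st largest entries differ by at most one. Their difference is $2\Phi_k(u_i)-\Phi_{k-1}(u_i)-\Phi_{k+1}(u_i)$, so

$$2M_k\le M_{k-1}+M_{k+1}+1\qquad(0<k<T).$$

This also holds when $M_k=0$. The sequence $M_k-k(T-k)/2$ is thus convex and vanishes at both ends, so it is nonpositive. Finally, $u_i(t)\le M_1$ and $-u_i(t)\le M_{T-1}$, and both bounds are at most $(T-1)/2$.

*Lower bound.* Fix $0<k<T$ and let $\gamma=s_{(k)}-s_{(k+1)}$. If $\gamma<1$, the planner offers the following plan on the full horizon:

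- $-1$ on the $k-1$ highest slots;
- $(1+\gamma)/2$ and $(1-\gamma)/2$ on the slots of ranks $k$ and $k+1$;
- $1$ on the remaining slots.

Errors in the first group are nonnegative integers, with total $a$. Errors in the last group are nonpositive integers, with total $-b$. Hence no $\Phi_m$ with $m\ne k$ decreases.

The sum of the two middle entries of $s$ changes by $b-a$. Their new difference $\delta$ equals the difference of their realized levels. If $a=b=0$, these levels sum to one, so $\delta$ is odd. Adding the larger middle entry to the first group shows that the new state $s'$ satisfies

$$\Phi_k(s')\ge\frac{\Phi_{k-1}(s)+\Phi_{k+1}(s)+a+b+|\delta|}{2}\ge\frac{\Phi_{k-1}(s)+\Phi_{k+1}(s)+1}{2}.$$

The last expression exceeds $\Phi_k(s)$ because $\gamma<1$. If $\gamma\ge1$, it is already at most $\Phi_k(s)$, and the planner skips this $k$.

Now cycle through $k=1,\dots,T-1$. The deficits $k(T-k)/2-\Phi_k$ never increase. After a cycle, each is at most the average of its two neighbors before the cycle. This averaging map, with zero end values, is nonnegative and has spectral radius $\cos(\pi/T)<1$. The planner therefore forces $\Phi_1$ above any number less than $(T-1)/2$. Apply Lemma 2. ∎

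### A.3 Proof of Theorem 2

*The bound $2D$.* Divide time into blocks of $D$ slots, and group vehicles by the block in which they arrive. A group occupies at most $2D-1$ slots, so Theorem 1 realizes it faithfully with voltage error at most $D-1$. Each slot meets at most two groups. The ripple is at most $2(D-1)$.

*The bound $14/\varepsilon$.* Put $B=\lceil2/\varepsilon\rceil$. Call a multiple $c$ of $B$ a *cut* of vehicle $n$ if its stay contains $c-B+1,\dots,c+B$.

For each $c$, consider the vehicles cut there, and let $f_n$ be the fractional part of $\sum_{t\le c}x_n(t)$. Apply Theorem 1 to the two-slot plans $(f_n,-f_n)$. The first-slot errors $\delta_n(c)\in(-1,1)$ make these partial sums integers. Together they cause a voltage error of at most $1/2$.

For every cut, add $\delta_n(c)/B$ to the plan on the $B$ slots ending at $c$, and subtract it on the next $B$ slots. Each slot is affected by at most two values of $c$. Consequently:

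- plan entries change by less than $2/B\le\varepsilon$, and remain in $[-1,1]$;
- partial sums change by less than one;
- voltages change by at most $1/B$.

The cuts split each modified plan into pieces with integer sums and at most $3B$ slots. Treat the pieces as separate vehicles and apply the previous bound. The total ripple is at most $2(3B-1)+1/B\le6B\le14/\varepsilon$. The SOC error is less than two full-power slots.

*Lower bound.* Let $T=\min\{D,\lfloor1/(2\varepsilon)\rfloor\}$, and let $\mu_m$ be the mean of the first $m$ entries of $s$. We claim that, for $m\le T$ and from any state, the planner can force

$$\max_{t\le m}s_t\ge\mu_m+(m-1)/8$$

using stays $\{1,\dots,m'\}$ with $m'\le m$. Such rounds preserve $\mu_m$.

The claim is trivial for $m=1$. For $m\ge2$, shift the state so that $\mu_m=0$. If $s_m\ge(m-1)/8$, we are done. Otherwise $\mu_{m-1}>-1/8$. By induction, the planner can force $s_r\ge(m-3)/8$ for some $r<m$, without changing $s_m$. It then offers

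$$x(t)=1-\frac1{2m}-\frac14\mathbf 1_{\{r,m\}}(t),\qquad 1\le t\le m.$$

This plan has entries in $[1/2,1-\varepsilon]$ and sum $m-1$. Every realization idles in exactly one slot and charges in the others.

If $r$ is not idle, then $s_r$ rises by more than $1/4$ and we are done. Otherwise $s_m$ rises by more than $1/4$, and the planner repeats the procedure. After finitely many repetitions the claim holds. Take $m=T$ and apply Lemma 2. ∎

### A.4 Proof of Theorem 3

*Upper bound.* Take a realization that is stable among all realizations. The bound $(T-1)/2$ was proved in A.2.

Let $U=\max_{i,t}|u_i(t)|$. Negating all plans and realizations if necessary, assume $U=\max_{i,t}u_i(t)$. Define

$$\phi(H)=\frac1T\max_i\#\{t:u_i(t)>U-H\}.$$

For $1<H\le U/2$ we have

$$\varepsilon/3\le\phi(H)\le2/3.\tag{4}$$

The left inequality is Lemma 3(b). The right one holds because each $u_i$ has sum zero and entries at least $-U$. For such $H$ we will prove

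$$\phi(H/2)\le2^{21}\max\{Y^2,Y^{3/2}\},\qquad Y=\frac{\phi(H)}{\varepsilon H^2}.\tag{5}$$

*Step 1: a test direction.* Put

$$\theta=U-H,\quad k=T\phi(H),\quad c=4k/H,\quad q_r=\theta+(k+1-r)_+/c.$$

Then $0<\theta\le q_r\le\theta+H/4$. Maximize

$$F(i,g)=\langle g,u_i\rangle-\sum_rq_rg_{(r)}-\frac23\sum_tg_t^{3/2}$$

over buses $i$ and vectors $g\ge0$, and let $F^*$ be the maximum. Choose a bus attaining $\phi(H/2)$, and take $g=(H/4)^2$ on its slots above $U-H/2$ and zero elsewhere. This gives

$$F^*\ge T\phi(H/2)H^3/192>0.\tag{6}$$

By Lemma 1, there is a maximizing pair $(i,g)$ with a vehicle $n$ at $i$ satisfying $\langle g,e_n\rangle>0$. Write $u=u_i$ and $z_t=\sqrt{g_t}$.

*Step 2: optimality of $g$.* Slightly lowering one positive entry of $g$ shows that $u(t)\ge\theta+z_t>\theta$ there. So $g$ has at most $k$ positive entries.

Fix a slot $\tau$. Let $r\le k$ be the number of slots with $g_t>g_\tau$, and let $A$ be any $m$ of them. Slightly raising $g_\tau$ gives it rank $r+1$, so

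$$u(\tau)\le q_{r+1}+z_\tau.$$

Slightly lowering $g$ on $A$ leaves these slots at distinct ranks no greater than $r$, so

$$\sum_{t\in A}u(t)\ge q_r+\dots+q_{r-m+1}+\sum_{t\in A}z_t.$$

Since $q_{r+1-l}-q_{r+1}=l/c$ for $1\le l\le r$, subtraction yields

$$\sum_{t\in A}\big(u(t)-u(\tau)\big)\ge\sum_{t\in A}(z_t-z_\tau)+\frac{m^2}{2c}.\tag{7}$$

In particular, $g_t>g_\tau$ implies $u(t)-u(\tau)>z_t-z_\tau>0$. Thus $g_t$ is a nondecreasing function of $u(t)$.

*Step 3: the threshold.* Let $h$ be the threshold of vehicle $n$ from Lemma 3, and choose $\tau$ with $u(\tau)=h$. Put $J=\{t:h\le u(t)\le h+1\}$. On $J$ we have $z_\tau\le z_t\le z_\tau+1$.

Apply (7) to the $m$ slots of $J$ with $g_t>g_\tau$. It gives

$$\sum_{t\in J}(z_t-z_\tau)\le m-\frac{m^2}{2c}\le\frac c2,\qquad\text{so}\qquad\sum_{t\in J}(g_t-g_\tau)\le c\Big(z_\tau+\frac12\Big).$$

The errors sum to zero and are at most $2$. Lemma 3(a), with $\beta=\varepsilon$, therefore gives

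$$0<\sum_t(g_t-g_\tau)e_n(t)\le-\varepsilon\sum_{t\notin J}|g_t-g_\tau|+2\sum_{t\in J}(g_t-g_\tau).$$

With $S=\sum_t|g_t-g_\tau|$, it follows that $\varepsilon S\le3c(z_\tau+1/2)$.

By (4), $g$ vanishes on at least $T/3$ slots, so $Tz_\tau^2\le3S$. Combining the last two inequalities,

$$S\le\max\Big\{\frac{108c^2}{\varepsilon^2T},\ \frac{3c}{\varepsilon}\Big\}.$$

Also $F^*\le H\sum_tg_t\le H(S+Tg_\tau)\le4HS$. With (6), this gives

$$\phi(H/2)\le768\max\Big\{1728\,Y^2,\ \frac{12\,\phi(H)}{\varepsilon H^3}\Big\}.$$

By (4), $\phi(H)/(\varepsilon H^3)\le\sqrt3\,Y^{3/2}$. This proves (5).

*Step 4: iteration.* Suppose $U\ge2^{11}/\sqrt\varepsilon$, and put $H_j=2^{-j-1}U$. If $H_j>1$ and $\phi(H_j)\le64^{-j}$, then $Y\le2^{-20}16^{-j}$, and (5) gives $\phi(H_{j+1})\le64^{-j-1}$.

This induction starts at $j=0$. At the last $j$ with $H_j>1$ we have $2^{-j}\le4/U$. Hence $\phi(H_j)\le(4/U)^6<\varepsilon/3$, contradicting (4).

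*Lower bound.* Let $q=\min\{T-1,\lfloor1/(4\sqrt\varepsilon)\rfloor\}$ and suppose $\|s\|_\infty<q/16$. Divide $(-q/16,q/16)$ into $q$ intervals of length $1/8$. One of them, with midpoint $h$, contains the entries of a set $G$ of at least $T/q>1$ slots.

Outside $G$, offer $-1+\varepsilon$ where $s_t>h$ and $1-\varepsilon$ where $s_t<h$. On $G$, offer a common value in $[1/4,3/4]$ that makes the total an integer. This is possible because $|G|\ge2$.

For any response $e=\hat x-x$,

$$\|s+e\|_2^2-\|s\|_2^2=\sum_t\big[e(t)^2+2(s_t-h)e(t)\big].$$

On $G$ we have $|e(t)|\ge1/4$ and $|s_t-h|\le1/16$, so each term is at least $1/32$. Every other term is at least $-\varepsilon q/4$. The increase is therefore at least

$$\frac{T}{32q}-\frac{\varepsilon qT}{4}\ge\frac{T}{64q}.$$

Since $\|s\|_2^2<Tq^2/256$ while the target is unmet, the planner reaches $\|s\|_\infty\ge q/16$ within $q^3$ rounds. Apply Lemma 2. ∎

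### A.5 Proof of Theorem 4

*Upper bound.* Take a realization that is stable among all realizations. Lemma 3 applies with $\beta=1$, and all errors are at most $1$. Put $\psi(k)=4k\ln(T/k)$, with $\psi(0)=0$. We claim that

$$\sum_{t\in A}u_i(t)\le\psi(|A|)\quad\text{for all }i\text{ and }A.\tag{8}$$

Otherwise, choose $(i,A)$ with the largest violation, and let $k=|A|$. Then $0<k<T$. By Lemma 1, we may assume that a vehicle $n$ at $i$ has $\sum_{t\in A}e_n(t)>0$. Let $h$ be its threshold.

Some slot outside $A$ has negative error, and hence $u_i\ge h$ there. Adding it to $A$ cannot increase the violation, so

$$h\le\psi(k+1)-\psi(k)\le\psi'(k).$$

Suppose $l$ slots of $A$ have $u_i>h+1$. Their errors are at most $-1$, so $l<k/2$. Removing the other $k-l$ slots cannot increase the violation. By concavity,

$$h+1\ge\frac{\psi(k)-\psi(l)}{k-l}\ge\frac{\psi(k)-\psi(k/2)}{k/2}=\psi'(k)+4(1-\ln2).$$

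Since $4(1-\ln2)>1$, this is a contradiction.

Taking $|A|=1$ and $|A|=T-1$ in (8) gives $-4\le u_i(t)\le4\ln T$. If $\varepsilon>0$, Lemma 3(b) and (8) also give $\max_{i,t}u_i(t)\le1+4\ln(3/\varepsilon)$. The stated bound follows.

*Lower bound.* The planner maintains a set $G$, initially all slots. While $|G|\ge4\max\{1,\varepsilon T\}$, it offers $1-\varepsilon$ outside $G$ and $1-\xi$ on $G$. It chooses $\xi\in[1/4,1/2]$ to make the total an integer.

The number of slots with $\hat x<1$ is at most $\sum_t(1-x(t))\le3|G|/4$. So at least $|G|/4$ slots of $G$ have level $1$, and their entries in $s$ rise by at least $1/4$. Keep these slots as the new $G$. This can be done for $\lfloor\log_4L\rfloor$ rounds, and Lemma 2 applies.

*Two levels.* In the strategies of A.2 and A.4, replace the offers $-1$ and $-1+\varepsilon$ by $0$. With levels $\{0,1\}$, the errors in those slots are nonnegative integers, so both proofs go through. For $\varepsilon=0$, the matching upper bound is Theorem 1, because a faithful realization of a nonnegative plan is nonnegative. ∎

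### A.6 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* A family of sets is laminar if any two members are nested or disjoint. The incidence matrix of the union of two laminar families is totally unimodular [13]. Hence any real vector has an integer counterpart whose sum over each member is the floor or ceiling of the original sum.

Apply this to the plan entries of the vehicles with one rating $\bar p$. The first family consists of the singletons and each vehicle's whole stay. The second contains, for each line and slot, the entries of the vehicles downstream of that line. We obtain a realization in which every line-flow error is less than $\bar p$ in magnitude.

On the path to any bus, the lines with such vehicles downstream all lie on the path to one of these vehicles. This rating therefore contributes at most $\Delta$ to the voltage error. Summing over ratings gives $K$.

For the lower bound, use the $K$-round strategy of A.5 with $T=4^K$ and $\varepsilon=0$ in Lemma 2. ∎

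*Corollary 1.* This is the rounding game with the $E$ vehicles as coordinates and the slots as rounds. The lower bound was proved in A.4.

For the upper bound, take any finite run and treat each round as a bus with one vehicle. Let $u_i$ be the state after round $i$, with the initial zero state as the substation. Lemma 1 holds at the first round in which $\langle g,u_i\rangle$ reaches its maximum. Inequality (3) holds because no exchange reduces $\|u_i\|_2^2$. Lemma 3 and the upper bounds in A.2 and A.4 use the network only through these two facts and the zero sums, so they apply unchanged. ∎
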